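# Limits of cumulant theories of data variability in neural network Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning curve of an infinitely wide Bayesian network can be expanded in the cumulants of its kernel matrix. We determine how far any theory of this kind can reach in the worst case. We study the mean output on binary tasks with a fixed positive regularizer, a constant kernel diagonal, and label-signed features with fixed nonzero mean norm and covariance at most $\epsilon$. We let $\epsilon\to0$ with $D=\alpha/\epsilon$ training patterns. Although the covariance of the kernel is $O(\epsilon)$, every theory that uses cumulants up to a fixed order $k$ has a worst-case error of order at least $\sqrt\epsilon$, even if it also knows the kernel spectrum and the target coefficients. The optimal prefactor has a threshold at $\alpha\asymp k^2$. It tends to zero when $k\to\infty$ with $\alpha\ll k^2$. For $\alpha\gg k^2$, no theory beats the approximation that ignores variability by more than a factor $\sqrt2$. For $k=2$ and $\alpha\to\infty$ none beats it at all, and we find the exact constant. We also construct deviations of order $\sqrt\epsilon$ and of either sign for deep erf networks and, when $\alpha\to\infty$, for a linear network on binary images with asymptotically Gaussian overlaps.

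## I. Introduction

A theory of generalization replaces a data set by a few statistics and predicts the behavior of a trained network from them. Its accuracy is limited both by the approximations of the calculation and by the information that these statistics contain. A better calculation removes only the first limitation.

Infinitely wide networks are a natural setting in which to separate the two, because Bayesian inference in them reduces to Gaussian process regression [1–3]. Spectral theories describe a task by the eigenvalues of the kernel and the coefficients of the target [4–6]. They have been proved under concentration assumptions on the features [7, 8].

Lindner, Dahmen, Krämer and Helias [9] proposed to use the mean $m$ and the covariance $C$ of the kernel entries instead. They computed the mean network output to first order in $C$. On their tasks the correction lowers the magnitude of the output and saturates for many training patterns, which they read as a bound on the learning curve. They point to higher cumulants and to self-consistent resummation as ways to go further.

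In this work we ask how much such extensions can gain. Section II defines the best possible theory of a given order and introduces synthetic data sets. Section III A proves upper bounds that hold for any kernel satisfying our assumptions. Section III B proves the corresponding lower bounds for a linear network, and then treats Gaussian overlaps and deep non-linear networks. Section IV discusses the scope of the results. The longer calculations are in the appendices.

## II. Setup

### A. Background: Gaussian process inference on a binary task

A *task* consists of a distribution of inputs $x$ with labels $y=\pm1$ and a kernel $\langle\phi(x),\phi(x')\rangle$, where $\phi$ takes values in a separable Hilbert space. Patterns are drawn independently. We absorb the label into the feature,
$$\psi=y\,\phi(x),\qquad G_{ij}=\langle\psi_i,\psi_j\rangle .$$
For $D$ training patterns and a regularizer $\sigma^2>0$, the learning curve is the posterior mean at a test point $*$, multiplied by the test label and averaged over all data:
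$$M_D=\mathbb E\sum_{i,j\le D}G_{*i}\,(G+\sigma^2)^{-1}_{ij}. \tag{1}$$
For tasks that are symmetric between the classes, this is $\langle y_*\rangle/y$ in the notation of [9]. It is also the learnability of the label in the sense of [6].

We fix $0<b<\kappa$ and $\sigma>0$ throughout. The class $\mathcal T_\epsilon$ consists of the tasks with
$$\|\psi\|^2=\kappa,\qquad \|\mu\|^2=b\quad(\mu:=\mathbb E\psi),\qquad \operatorname{Cov}\psi\le\epsilon\,\mathbb I. \tag{2}$$
A constant diagonal is also assumed in [9]. For the synthetic data of that work and a linear network, $\epsilon$ is proportional to the inverse number of pixels. We abbreviate
$$r=\kappa-b,\qquad s_0=\sigma^2+r,\qquad \gamma=\frac{r}{2\sigma\sqrt{s_0}}. \tag{3}$$

### B. Background: Theories based on kernel cumulants

The covariance $C$ of the entries of $G$ has two independent elements,
$$v=\operatorname{Cov}(G_{12},G_{13})=\langle\mu,\operatorname{Cov}\psi\;\mu\rangle,\qquad K=\operatorname{Var}G_{12}=2v+\operatorname{tr}(\operatorname{Cov}\psi)^2. \tag{4}$$
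Both are $O(\epsilon)$ on $\mathcal T_\epsilon$. The homogeneous approximation of [9] and the large-$D$ value of its first-order theory are
$$M_D^{(0)}=\frac{bD}{s_0+bD},\qquad M^{(0+1)}_\infty=1+\frac{K-4v}{s_0b}-\frac{v}{b^2}. \tag{5}$$

A *theory of order $k$* is any function of $D$, $\epsilon$, the fixed parameters, and the joint moments of degree at most $k$ of the entries $G_{ij}$, for arbitrarily many patterns. Equivalently, it may use all joint cumulants up to order $k$. The first-order theory of [9] has order $2$, and so does every resummation of its Gaussian kernel ensemble. We measure the best possible accuracy by
$$\mathcal E_k(\alpha)=\limsup_{\epsilon\to0}\ \sqrt{b/\epsilon}\ \inf_{\hat M\text{ of order }k}\ \sup_{\mathcal T_\epsilon}\,|M_D-\hat M|,\qquad D=\lceil\alpha/\epsilon\rceil. \tag{6}$$
If some theory of order $k$ were correct to first order in the variability on the whole class, $\mathcal E_k(\alpha)$ would vanish.

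### C. Our contribution

We show that $\mathcal E_k(\alpha)$ never vanishes, compute its limit for $k=2$, and locate its threshold at $\alpha\asymp k^2$. To our knowledge no such minimax result was known. Kim [10] controls the remainder of a related covariance expansion, for width fluctuations at fixed sample size. Failures of particular spectral or Gaussian approximations are shown in [11–13]. Our lower bounds apply to every formula built from the given statistics.

Several ingredients come from earlier work:

- Subpopulations with different covariances enter ridge regression with different effective weights. This is known from deterministic equivalents for mixtures [14–16].
- Correlation between leverage and residuals biases an intercept, as in regression adjustment [17].
- Moment matching is dual to polynomial approximation, a standard route to lower bounds [18, 19].
- Polynomial approximation of an inverse was used to estimate learnability in [20], and exchangeability was used to analyze ridge regression in [21].

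### D. Definition of the synthetic data sets

We use a linear network, $\phi(x)=x$, and set $x=y\psi$ with a fair label independent of $\psi$. Statistics resolved by class therefore carry no additional information.

Each pattern belongs to a group $j$ with probability $p_j$. We choose offsets $h_j$ with $\sum_jp_jh_j=0$ and $\sum_jp_jh_j^2=1$, and put $g_j=1+h_j\sqrt{\epsilon/b}$. A pattern of group $j$ is
$$\psi=\sqrt b\,g_j\,e_0+\sum_l\sqrt{\lambda_{jl}/p_j}\;\eta_l\,e_{jl}, \tag{7}$$
where the vectors $e_0,e_{jl}$ are orthonormal and the $\eta_l$ are independent fair signs. The covariance of $\psi$ is diagonal, with entries $\epsilon$ and $\lambda_{jl}$. The task thus lies in $\mathcal T_\epsilon$ if $\lambda_{jl}\le\epsilon$ and $\sum_l\lambda_{jl}=p_j(\kappa-bg_j^2)$.

We specify the $\lambda_{jl}$ by a *profile* $\nu_j$, which is a probability measure with rational masses on finitely many rational points $w\in(0,1]$. The value $\epsilon w$ occurs $L_j\nu_j(\{w\})/w$ times. Here $L_j$ is the largest multiple of a fixed common denominator of these ratios that satisfies
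$$L_j\epsilon\le p_j\Big[\kappa-b\big(1+\sqrt{\epsilon/b}\,\max_{j'}|h_{j'}|\big)^2\Big].$$
These *main* values sum to $L_j\epsilon=p_jr+O(\sqrt\epsilon)$. The missing amount, of size $O(\sqrt\epsilon)$, is made up by arbitrary *filler* values of size at most $\epsilon$.

The nonzero eigenvalues of the kernel operator are $b+\epsilon$ and the $\lambda_{jl}$. The label has squared coefficient $b/(b+\epsilon)$ on the first eigenfunction and zero on the others, and its remainder lies in the null space. Two such tasks therefore have the same spectrum and target coefficients whenever their lists of $\lambda_{jl}$ agree.

## III. Results

**Theorem 1.** *Fix $0<b<\kappa$ and $\sigma>0$. Let $k\ge2$ and $\alpha>0$.*

*(i) $\mathcal E_k(\alpha)\le\gamma$, and the homogeneous approximation $M_D^{(0)}$ already achieves this bound. Moreover, $\mathcal E_2(\alpha)\to\gamma$ as $\alpha\to\infty$.*

*(ii) With $n=\lfloor(k-1)/2\rfloor$,*
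$$\frac{r\alpha}{3s_0(\alpha+s_0)}\,e^{-2(k-1)\sqrt{s_0/\alpha}}\ \le\ \mathcal E_k(\alpha)\ \le\ \frac{\sqrt r}{\sigma}\exp\Big(-2n\operatorname{arsinh}\frac{\sigma}{\sqrt\alpha+\sqrt{\kappa k}}\Big). \tag{8}$$

*(iii) If $k\to\infty$ and $\alpha/k^2\to0$, then $\mathcal E_k(\alpha)\to0$. If $\alpha/k^2\to\infty$, then $\liminf\mathcal E_k(\alpha)\ge\gamma/\sqrt2$.*

*The lower bounds are realized by a linear network and hold with $\liminf$ in (6). They remain true if the theory is also given the kernel spectrum and the squared target coefficients.*

In particular, $-\log\mathcal E_k(\alpha)\asymp k/\sqrt\alpha$ in the range $\sqrt\alpha\ll k\le\alpha$.

### A. Upper bounds for general kernels

#### 1. The mean output as the bias of an intercept

We split the feature along its mean,
$$\psi=(1+t)\mu+\xi,\qquad \xi\perp\mu .$$
Then $\mathbb Et=0$, $\mathbb E\xi=0$ and $\|\xi\|^2=\kappa-b(1+t)^2$. Furthermore,
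$$\tau^2:=\mathbb Et^2=v/b^2\le\epsilon/b,\qquad \mathbb E\|\xi\|^2\le r,\qquad \mathbb E\,\xi\otimes\xi\le\epsilon\,\mathbb I .$$

On the training set, let $t$ and $g=\mathbf 1+t$ be the corresponding vectors, let $\Xi$ have rows $\xi_i$, and put $J=\Xi\Xi^\top$ and $H=\sigma^2+J$. Then $G+\sigma^2=H+bgg^\top$. The average over the test point replaces $G_{*i}$ by $bg_i$, so the Sherman–Morrison formula gives
$$M_D=\mathbb E\,\frac{b\,g^\top H^{-1}\mathbf 1}{1+b\,g^\top H^{-1}g}. \tag{9}$$

**Lemma 1.** *Let $c=\mathbf 1^\top H^{-1}t\,/\,\mathbf 1^\top H^{-1}\mathbf 1$. Then*
$$M_D=1-\mathbb Ec+O(\tau^2+1/D),\qquad \mathbb Ec^2=O(\tau^2).$$
*The constants depend only on $\kappa,b,\sigma$, locally uniformly. The covariance bound in (2) is not needed.*

The proof is in Appendix A. By the normal equations, $c$ is the intercept in the regression
$$\min_{c,\theta}\ \sum_i\big(t_i-c-\langle\xi_i,\theta\rangle\big)^2+\sigma^2\|\theta\|^2. \tag{10}$$
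Its population value is zero. Its bias is linear in $t$, so it can be of order $\sqrt v$.

#### 2. The largest possible effect of variability

**Lemma 2.** *As $\epsilon\to0$ and $D\to\infty$, at any relative speed and uniformly on $\mathcal T_\epsilon$,*
$$|\mathbb Ec|\le(\gamma+o(1))\,\tau .$$

The proof is in Appendix B. The constant $\gamma$ is the one given by the Kantorovich inequality for a weighted mean whose weights vary by a factor $s_0/\sigma^2$. The weights in $c$ are random and may be negative, so that inequality does not apply directly.

Lemmas 1 and 2 give
$$|M_D-M_D^{(0)}|\le(\gamma+o(1))\,\frac{\sqrt v}{b}+O(1/D). \tag{11}$$
This proves the upper bound in Theorem 1(i).

#### 3. A resummation of the first $k$ cumulants

Let $\Pi=\mathbb I-\mathbf 1\mathbf 1^\top/D$ and $S=\Xi^\top\Pi\Xi$, and denote sample means by a bar. The solution of (10) is
$$\theta=(\sigma^2+S)^{-1}\Xi^\top\Pi t,\qquad c=\bar t-\langle\bar\xi,\theta\rangle .$$
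Hence $\mathbb Ec=-\mathbb E\langle\bar\xi,\theta\rangle$. We also have $\|\theta\|\le\|t\|/(2\sigma)$ and $\mathbb E\|\bar\xi\|^2\le r/D$.

We want to replace the resolvent by a polynomial. The norm of $S$ need not stay bounded, but $S$ is bounded on functions of few patterns, which is all we need.

Let $\mathbf H_d$ be the closed span of the square-integrable feature-valued functions that depend on at most $d$ training patterns, with norm $\|\cdot\|_2$. Let $\mathbb E_i$ average over pattern $i$. For $f\in\mathbf H_d$, the Hoeffding decomposition gives $\sum_i\|f-\mathbb E_if\|_2^2\le d\|f\|_2^2$. Since $\xi_i$ is independent of $\mathbb E_if$,
$$\sum_i\mathbb E\langle\xi_i,\mathbb E_if\rangle^2\le D\epsilon\|f\|_2^2,\qquad \sum_i\mathbb E\langle\xi_i,f-\mathbb E_if\rangle^2\le\kappa d\|f\|_2^2 .$$
We have $0\le S\le\sum_i\xi_i\otimes\xi_i$. By the triangle inequality, the compression of $S$ to $\mathbf H_k$ therefore has its spectrum in $[0,\Lambda]$, where $\Lambda=(\sqrt{D\epsilon}+\sqrt{\kappa k})^2$.

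With the Chebyshev polynomial $T_n$, define polynomials $Q$ and $P$ by
$$Q(\lambda)=\frac{T_n(1-2\lambda/\Lambda)}{T_n(1+2\sigma^2/\Lambda)}=1-(\sigma^2+\lambda)P(\lambda).$$
We have $\bar\xi\in\mathbf H_1$, and $S$ maps $\mathbf H_d$ into $\mathbf H_{d+2}$. All $S^j\bar\xi$ with $j\le n$ thus lie in $\mathbf H_k$, and $Q(S)\bar\xi$ can be computed with the compression. It follows that
$$\big|\mathbb E\langle\bar\xi,\theta\rangle-\mathbb E\langle\bar\xi,P(S)\Xi^\top\Pi t\rangle\big|=\big|\mathbb E\langle Q(S)\bar\xi,\theta\rangle\big|\le\frac{\tau\sqrt r}{2\sigma\,T_n(1+2\sigma^2/\Lambda)}. \tag{12}$$

Our theory is
$$\hat M=1+\mathbb E\langle\bar\xi,P(S)\Xi^\top\Pi t\rangle=1+D^{-1}\,\mathbb E\big[\mathbf 1^\top JP(\Pi J)\Pi t\big]. \tag{13}$$
The bracket has degree at most $n$ in $J_{ij}=G_{ij}-bg_ig_j$ and is linear in $t_i=g_i-1$. Inside the expectation, each factor $g_i$ can be replaced by $G_{il}/b$ with a fresh pattern $l$. So (13) uses only moments of degree at most $2n+1\le k$.

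Since $T_n(1+2x^2)\ge\frac12e^{2n\operatorname{arsinh}x}$ for $x\ge0$, Lemma 1 and (12) prove the upper bound in (8). That bound implies the first half of Theorem 1(iii).

### B. Lower bounds for linear and deep non-linear kernels

#### 1. Learning curve of the synthetic data

For a profile $\nu$, let $s(\nu)$ be the solution of
$$\Phi_\nu(s):=\frac{\sigma^2}{s}+r\int\frac{d\nu(w)}{s+\alpha w}=1. \tag{14}$$
The function $\Phi_\nu$ is strictly decreasing, so the solution is unique. It lies in $[\sigma^2,s_0]$.

**Lemma 3.** *For the data (7) with fixed $p_j,h_j,\nu_j$, with $s_j=s(\nu_j)$ and $D=\lceil\alpha/\epsilon\rceil$,*
$$\lim_{\epsilon\to0}\sqrt{b/\epsilon}\,(1-M_D)=\frac{\sum_jp_jh_j/s_j}{\sum_jp_j/s_j}. \tag{15}$$

*Proof.* The matrix $H$ has one diagonal block $H_j$ per group, of size $D_j$ with $D_j/D\to p_j$. We condition on the groups. The law of $H_j$ is invariant under conjugation by a diagonal sign matrix. Hence $\mathbf 1^\top H_j^{-1}\mathbf 1-\operatorname{tr}H_j^{-1}$ has mean zero and variance at most $2D_j/\sigma^4$. The filler adds a positive matrix of trace $o(D)$, which changes $\operatorname{tr}H_j^{-1}$ by $o(D)$.

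We now use the Marchenko–Pastur theorem in the following form [22]. Let $X$ be an $N\times N_1$ matrix of independent fair signs, and let $T\ge0$ be diagonal with $N^{-1}\sum_l\delta_{T_{ll}}$ converging weakly to a finite nonzero measure $\pi$. Then $N^{-1}\operatorname{tr}(\sigma^2+XTX^\top/N)^{-1}\to1/s$ in probability, where $s>0$ solves $s=\sigma^2+\int\frac{sx}{s+x}\,d\pi(x)$.

For the main part of $H_j$, the measure $\pi$ has mass $r\nu_j(\{w\})/(\alpha w)$ at $x=\alpha w$, and the equation for $s$ becomes (14). Therefore
$$\mathbf 1^\top H_j^{-1}\mathbf 1/D\to p_j/s_j\quad\text{in probability}. \tag{16}$$
The ratio $c/\tau$ is the mean of the $h_j$ with weights $\mathbf 1^\top H_j^{-1}\mathbf 1$. Bounded convergence and Lemma 1 give (15). ∎

The number $s_j$ is the effective noise of group $j$. The network can fit away fluctuations that span few directions, and it then gives that group more weight. If the favored group also has an atypical signal amplitude, the output is miscalibrated for all test points.

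#### 2. Linear kernel: mean and covariance

Put $\rho=r/\sigma^2$. Take two groups with
$$p_1=\frac1{2+\rho},\qquad p_2=1-p_1,\qquad h=\pm\big(\sqrt{p_2/p_1},\,-\sqrt{p_1/p_2}\big).$$
Let $\nu_1=\delta_1$ and $\nu_2=\delta_w$, where the rational $w$ is chosen so that $\alpha w\to0$ as $\alpha\to\infty$.

The two signs of $h$ define two tasks with the same main values. Their total filler is also the same, because $\sum_jp_jg_j^2=1+\epsilon/b$ in both. Only its division between the groups differs. We cut an interval of this total length at both division points and subdivide it into pieces of length at most $\epsilon$. These pieces serve as a common list of filler values. The two tasks then have the same spectrum and target coefficients and, by (4), the same $m$ and $C$.

Their limits (15) are opposite. A theory of order $2$ makes the same prediction for both, so it errs on one of them by at least half the difference. As $\alpha\to\infty$ we have $s_1\to\sigma^2$ and $s_2\to s_0$, and the magnitude of (15) tends to
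$$\frac{\rho\sqrt{p_1p_2}}{1+\rho p_1}=\frac{\rho}{2\sqrt{1+\rho}}=\gamma .$$
This completes the proof of Theorem 1(i).

#### 3. Linear kernel: higher cumulants

Suppose that two profiles $\nu,\nu'$ have the same moments up to degree $k-1$. For $0<q\le\frac12$, take groups with
$$p=(q,\,q,\,1-2q),\qquad h=(1,\,-1,\,0)/\sqrt{2q},$$
omitting the third group if $q=\frac12$. Task A has profiles $(\nu',\nu,\nu)$ and task B has $(\nu,\nu',\nu)$. Each group keeps the same filler in both tasks. The spectra and target coefficients again agree.

Given the groups of all patterns, $G$ is a fixed matrix plus a sum of independent matrices, one for each $(j,l)$ and proportional to $\lambda_{jl}$. A conditional joint cumulant of order $d$ therefore depends on the $\lambda_{jl}$ only through the power sums $\sum_l\lambda_{jl}^d$. The main values contribute $L_j\epsilon^d\int w^{d-1}d\nu_j$ to these sums. So all joint moments of $G$ of degree at most $k$ agree exactly between A and B.

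With $\delta=s(\nu)/s(\nu')-1$, the limits (15) of the two tasks are opposite, and we obtain
$$\mathcal E_k(\alpha)\ge\sqrt{q/2}\;\frac{|\delta|}{1+q\delta}. \tag{17}$$

**Lemma 4.** *There are profiles with equal moments up to degree $k-1$ for which $\delta$ exceeds any given number smaller than*
$$\delta_0=\frac{r\alpha}{s_0(\alpha+s_0)}\,e^{-2(k-1)\sqrt{s_0/\alpha}} .$$
*These profiles satisfy $\int(s+\alpha w)^{-1}d(\nu-\nu')>0$ for all $s>0$. If $\alpha/k^2\to\infty$, they can be chosen so that $\delta\to\rho$.*

The proof is in Appendix C. For $q=\frac12$, the right side of (17) is $\delta/(2+\delta)$. Since $\delta_0\le1$, this gives $\mathcal E_k(\alpha)\ge\delta_0/3$, which is the lower bound in (8).

For $\alpha/k^2\to\infty$ we choose $q=\min(\frac12,\frac1\rho)$. The right side of (17) tends to $\sqrt{\rho/8}$ if $\rho\ge2$, and to $\rho/(2+\rho)$ if $\rho\le2$. The ratios of these values to $\gamma$ are
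$$\sqrt{\frac{1+\rho}{2\rho}}\ge\frac1{\sqrt2}\qquad\text{and}\qquad\frac{2\sqrt{1+\rho}}{2+\rho}\ge\frac{\sqrt3}{2}.$$
This completes the proof of Theorem 1.

#### 4. Linear kernel with Gaussian overlaps

The overlaps of the data (7) are not Gaussian, whereas [9] assumes Gaussian overlaps. The next example shows that asymptotic Gaussianity does not exclude the effect.

We start from the synthetic data of [9]. After multiplication by the label and by fixed signs, a pattern is a vector $z\in\{\pm1\}^N$ of independent pixels with mean $\sqrt u$, where $0<u<1$. We append a background $z'\in\{\pm1\}^{N'}$ of one of two kinds:

- A *fine* background consists of independent fair signs.
- A *coarse* background is constant on each of $d$ equal blocks, with independent fair block signs.

In task A the background is coarse exactly when the pixel average $\bar z$ exceeds $\sqrt u$. In task B it is coarse exactly when $\bar z\le\sqrt u$. We set $\psi=(z/\sqrt N,\ z'/\sqrt{N'})$. If $N$ divides $N'$, this is the kernel of a linear network on binary images whose one half is an enlarged copy of the original pattern.

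**Theorem 2.** *Fix $0<u<1$ and $\sigma>0$, and let $N\to\infty$ with $N\ll d\ll D\ll\sqrt{N'}$.*

*(a) In both tasks, each fixed joint moment of the off-diagonal entries of $G$ differs by $O(1/d)$ from its value without background. For any fixed number of patterns, the fluctuations $\sqrt N(G_{ij}-u)$, $i\ne j$, have the same Gaussian limit as without background.*

*(b) With the upper sign for A and the lower sign for B,*
$$M_D=1\mp\frac{1+o(1)}{1+2\sigma^2}\sqrt{\frac{2(1-u)}{\pi uN}}. \tag{18}$$

The proof is in Appendix D. If $d$ grows faster than every power of $N$, the cumulants of the two tasks agree to all orders in $1/N$.

For these data, (5) gives $M_\infty^{(0+1)}=1-\Theta(1/N)$. Task A falls much further below the label than this. Task B exceeds both this value and the label itself.

#### 5. Deep non-linear kernel

For inputs of fixed norm, an erf layer without biases acts on the kernel entries by a map $x\mapsto a_1\arcsin(a_2x)$, with $a_1,a_2>0$ and the argument bounded away from $\pm1$ [2]. A network of any fixed depth therefore has the kernel $F(x\cdot x')$. The function $F$ is odd and smooth on $[-\kappa,\kappa]$, has $F'>0$, and is convex on $[0,\kappa]$.

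**Theorem 3.** *Fix a bias-free erf network of any depth with positive weight variances, and fix $\sigma>0$, $k\ge2$ and $\alpha>0$. Take as inputs the data A and B of Section III B 3, with $q=\frac12$ and the profiles of Lemma 4. Their input overlaps have identical joint moments up to degree $k$, and their output kernel entries have covariance $O(\epsilon)$. There is a constant $\gamma_F>0$, independent of $\epsilon$, such that for $D=\lceil\alpha/\epsilon\rceil$ and $\epsilon\to0$,*
$$M_D=1\mp(\gamma_F+o(1))\sqrt\epsilon .$$

The proof is in Appendix E.

## IV. Discussion

Once the number of training patterns is comparable to the inverse variability, the mean output of a wide Bayesian network can contain a term of order $\sqrt\epsilon$. This term dominates the correction of order $\epsilon$ computed in [9], and it can have either sign. In our examples it measures a correlation between the signal amplitude of a pattern and the dimensionality of its fluctuations. Neither the kernel spectrum nor a fixed number of cumulants determines this correlation.

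For large $\alpha$, no resummation based on $m$ and $C$ improves on the homogeneous approximation in the worst case. Cumulants up to order $k$ resolve the square-root term for $D\ll k^2/\epsilon$, and no use of them resolves it for $D\gg k^2/\epsilon$. Theorem 2 also shows that the saturation value in (5) is not a general bound on the learning curve, even for asymptotically Gaussian overlaps.

These are worst-case statements about training sets that grow as the variability shrinks. They do not contradict the expansion of [9] at fixed $D$, and they say nothing about the size of the effect on MNIST. For $k\ge3$ we locate the limiting constant only between $\gamma/\sqrt2$ and $\gamma$, and the constants in the two exponents of (8) differ. For a fixed erf network we prove the order $\sqrt\epsilon$, but neither a sharp constant nor the threshold in $k$. Closing these gaps, and treating the predictive variance in the same way, remain open.

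## Appendices

### A. Proof of Lemma 1

Put
$$X=\mathbf 1^\top H^{-1}\mathbf 1,\qquad \zeta^2=\frac{t^\top H^{-1}t}{X},\qquad W=\frac{\mathbf 1^\top H\mathbf 1}{D}=\sigma^2+D\|\bar\xi\|^2 .$$
The Cauchy–Schwarz inequality and $H\ge\sigma^2$ give
$$\frac DW\le X\le\frac D{\sigma^2},\qquad c^2\le\zeta^2\le\frac{W\|t\|^2}{\sigma^2D}.$$
The $\xi_i$ are independent, centered and bounded, so $\mathbb E[W^2\mid\psi_1]=O(1)$ uniformly in $\psi_1$. Consequently
$$\mathbb E\big[(1+\sqrt W)\,\zeta^2\big]=O(\tau^2),\qquad \mathbb E[1/X]=O(1/D). \tag{A1}$$
In particular, $\mathbb Ec^2=O(\tau^2)$.

The integrand in (9) is $Y=(1+c)/\mathcal N$, where $\mathcal N=1+2c+\zeta^2+1/(bX)\ge(1+c)^2$. It satisfies
$$Y-1+c=\frac{2c^2-(1-c)\big(\zeta^2+1/(bX)\big)}{\mathcal N}.$$
For $c\ge-\frac12$, the right side is at most $14\zeta^2+6/(bX)$ in absolute value.

For $c<-\frac12$ we have $4\zeta^2>1$ and $1+|c|\le6\zeta^2$. We bound $|Y|\le\mathcal N^{-1/2}$ in two cases.

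- If $\bar g\ge\frac12$, then $\mathcal NX\ge g^\top H^{-1}g\ge D\bar g^2/W$. Hence $|Y|\le2\sqrt W/\sigma\le8\zeta^2\sqrt W/\sigma$.
- The event $\bar g<\frac12$ has probability exponentially small in $D$, by Hoeffding's inequality and $|g_i|\le\sqrt{\kappa/b}$. On this event we use $|Y|\le\sqrt{bX}\le\sqrt{bD}/\sigma$.

Taking expectations and using (A1) proves the lemma. ∎

### B. Proof of Lemma 2

Rescaling the features allows us to set $\sigma=1$, so that $\gamma=r/(2\sqrt{1+r})$. All error terms below are uniform on $\mathcal T_\epsilon$.

*Adding one pattern.* Let $c,\theta,S,\bar\xi$ refer to the first $D$ patterns, and put $R=(1+S)^{-1}$. Add a further pattern $\psi=(1+t)\mu+\xi$. Let $\theta^+$ solve (10) on all $D+1$ patterns, with residuals $e_i$, and let $e$ be the residual of the new pattern.

The normal equations are $\sum_ie_i=0$ and $\theta^+=\sum_ie_i\xi_i$. They imply $\sum_it_ie_i=\sum_ie_i^2+\|\theta^+\|^2$. Put $f=\mathbb E[e\mid\psi]$ and $V=\operatorname{Var}(e\mid\psi)$. By exchangeability, $\mathbb Ef=0$ and
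$$\|f\|_2^2+\mathbb EV+\frac{\mathbb E\|\theta^+\|^2}{D+1}=\mathbb E[tf]\le\tau\|f\|_2. \tag{B1}$$
In particular, $\|e\|_2\le\tau$.

In the variables $(c+\langle\bar\xi,\theta\rangle,\ \theta)$, the quadratic part of (10) for the first $D$ patterns is $\operatorname{diag}(D,1+S)$. The new pattern has the design vector $(1,\xi-\bar\xi)$. The rank-one update therefore gives
$$\theta^+-\theta=e\,R(\xi-\bar\xi),\qquad t-c-\langle\xi,\theta\rangle=\Big(1+\frac1D+\big\langle\xi-\bar\xi,R(\xi-\bar\xi)\big\rangle\Big)e. \tag{B2}$$
Define $\ell=\langle\xi,R\xi\rangle\in[0,\|\xi\|^2]$ and $U=\mathbb E[\ell e\mid\psi]$. We average the second identity and use $\mathbb Ee=0$ and $\mathbb E\|\bar\xi\|^2\le r/D$. This yields
$$-\mathbb Ec=\mathbb EU+O(\tau/\sqrt D). \tag{B3}$$

*A lower bound on the norm of $\theta^+$.* Let $\Theta=\mathbb E[\theta^+-\theta\mid\psi]$. Since $\theta$ is independent of $\psi$, we have $\Theta-\mathbb E\Theta=\mathbb E[\theta^+\mid\psi]-\mathbb E\theta^+$. These one-pattern components are orthogonal for different patterns, so
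$$\frac{\mathbb E\|\theta^+\|^2}{D+1}\ge\mathbb E\|\Theta-\mathbb E\Theta\|^2 .$$
By (B2),
$$U=\langle\Theta-\mathbb E\Theta,\xi\rangle+\langle\mathbb E\Theta,\xi\rangle+\mathbb E\big[e\langle R\bar\xi,\xi\rangle\mid\psi\big].$$
The second term has $L^2$ norm at most $\sqrt\epsilon\,\|\mathbb E\Theta\|\le2\sqrt{\kappa\epsilon}\,\tau$. The third has $L^2$ norm at most $\tau\sqrt{\kappa r/D}$, because $\bar\xi$ is independent of $\psi$.

Let $\mathcal B=\{|t|\le\epsilon^{1/4}\}$. Its complement has probability at most $\sqrt\epsilon/b$. On $\mathcal B$ we have $\|\xi\|^2\le r':=r+2b\epsilon^{1/4}$. With $\beta=U/r'$ we obtain
$$\frac{\mathbb E\|\theta^+\|^2}{D+1}\ge r'\,\mathbb E[\beta^2;\mathcal B]-o(\tau^2). \tag{B4}$$

*Completing the square.* On $\mathcal B$ we have $|\ell/r'-\frac12|\le\frac12$. The conditional Cauchy–Schwarz inequality gives $(\beta-f/2)^2\le(f^2+V)/4$, that is, $V\ge4\beta(\beta-f)$. Averaging this with $V\ge0$ gives $V\ge2\beta(\beta-f)$. Hence, on $\mathcal B$,
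$$\frac{f^2}{2+r'}+V+r'\beta^2\ge(2+r')\Big(\beta-\frac f{2+r'}\Big)^2 .$$
Both $f$ and $\beta$ have $L^2$ norm $O(\tau)$, and $\mathbb Ef=0$. So $\mathbb E[\beta-f/(2+r');\mathcal B]=\mathbb EU/r'+o(\tau)$. Jensen's inequality, (B1) and (B4) now give
$$\frac{2+r}{r^2}(\mathbb EU)^2\le\tau\|f\|_2-\frac{1+r}{2+r}\|f\|_2^2+o(\tau^2)\le\frac{2+r}{4(1+r)}\,\tau^2+o(\tau^2).$$
Together with (B3), this is the claim. ∎

### C. Proof of Lemma 4

We use a theorem of Chebyshev [23]. For $A>1$, the best uniform approximation of $1/(A-x)$ on $[-1,1]$ by polynomials of degree at most $d$ has error $(A-\sqrt{A^2-1})^d/(A^2-1)$. This error is attained with alternating signs at $d+2$ points.

We apply it to $f(w)=s_0/(s_0+\alpha w)$ on $[0,1]$, with $x=1-2w$, $A=1+2s_0/\alpha$ and $d=k-1$. The error $E$ satisfies
$$2E=\frac{\alpha}{\alpha+s_0}\,e^{-2(k-1)\operatorname{arsinh}\sqrt{s_0/\alpha}}\ \ge\ \frac{s_0}{r}\,\delta_0 .$$

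Let $w_0<\dots<w_k$ be the alternation points. The divided-difference weights $\prod_{j\ne i}(w_j-w_i)^{-1}$ have signs $(-1)^i$ and annihilate all polynomials of degree below $k$. Their positive and negative parts thus have equal mass. Normalizing them gives probability measures $\nu$ and $\nu'$ with equal moments up to degree $k-1$.

By partial fractions,
$$\Delta(s):=\int\frac{d(\nu-\nu')}{s+\alpha w}$$
is a positive constant times $\prod_i(s+\alpha w_i)^{-1}$. It is therefore positive and decreasing for $s>0$. Alternation gives $s_0\Delta(s_0)=2E$.

We now move the $w_i$ to nearby distinct rationals in $(0,1]$ and recompute the weights. This produces profiles with the same properties, except that $s_0\Delta(s_0)$ changes by an arbitrarily small amount.

Let $s=s(\nu)$ and $s'=s(\nu')\le s_0$. Then
$$\Phi_\nu(s')=1+r\Delta(s')\ge1+r\Delta(s_0)>1,$$
so $s>s'$. The function $s\Phi_\nu(s)$ is nondecreasing, and hence $s=s\Phi_\nu(s)\ge s'\Phi_\nu(s')$. This gives $\delta\ge r\Delta(s_0)$, which proves the first claim.

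If $\alpha/k^2\to\infty$, then $2E\to1$. Since $0\le f\le1$, we get $\int f\,d\nu\to1$ and $\int f\,d\nu'\to0$. For every $x\in[\sigma^2,s_0]$,
$$1-\frac{s_0}{\sigma^2}\big(1-f(w)\big)\le\frac{x}{x+\alpha w}\le f(w).$$
Equation (14) then forces $s\to s_0$ and $s'\to\sigma^2$, so $\delta\to\rho$. ∎

### D. Proof of Theorem 2

(a) For $i\ne j$, the background overlap $z_i'\cdot z_j'/N'$ is bounded by $1$. Given all signal patterns, it has mean zero and variance at most $1/d$. When a joint moment is expanded, terms with exactly one background factor vanish, and terms with two or more are $O(1/d)$. Since $N/d\to0$, the background is also negligible on the scale $N^{-1/2}$. The signal overlaps obey the multivariate central limit theorem.

(b) Here $\kappa=2$, $b=u$, $t=\bar z/\sqrt u-1$ and $\tau^2=(1-u)/(uN)$. Let $\Omega$ be diagonal, with entry $\omega_c=1/\sigma^2$ for coarse patterns and $\omega_f=1/(1+\sigma^2)$ for fine ones. Let $Z$ have the rows
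$$Z_i=\Big(\frac{z_i-\bar z_i\mathbf 1}{\sqrt N},\ \ 1_{\{i\text{ coarse}\}}\frac{\eta_i}{\sqrt d}\Big)\in\mathbf 1^\perp\oplus\mathbb R^d,$$
where $\eta_i$ is the vector of block signs.

The matrix $H-\Omega^{-1}-ZZ^\top$ consists of the off-diagonal background overlaps that involve a fine pattern. Its expected squared Frobenius norm is at most $D^2/N'\to0$. In operator norm we therefore have
$$H^{-1}=\Omega-\Omega Z(1+Z^\top\Omega Z)^{-1}Z^\top\Omega+o_P(1). \tag{D1}$$

We show that the middle term is negligible on the vectors $f\in\{\mathbf 1,\ t/\tau\}$. Exchangeability of the pixels and symmetry of the block signs give $\mathbb E[Z_i\mid t_i]=0$. Since $\Omega_{ii}f_i$ is a function of $t_i$ and $\|Z_i\|^2\le2$, we have $\mathbb E\|Z^\top\Omega f\|^2=O(D)$.

The covariance of $Z_i$ equals $(1-u)/N$ on the first summand and $(\frac12+o(1))/d$ on the second, with no cross term. After whitening, the rows are independent, centered and isotropic, with bounded sub-Gaussian norm. For such a $D\times d_1$ matrix, the smallest singular value is at least $\sqrt D-O(\sqrt{d_1})$ with probability at least $1-2e^{-d_1}$ [24, Theorem 4.6.1]. Here $d_1=N-1+d=o(D)$. With probability tending to one, the smallest eigenvalue of $Z^\top\Omega Z$ is thus at least a constant times $D/d\to\infty$. The middle term of (D1) therefore contributes $o_P(D)$ to the quadratic forms that define $c/\tau$.

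The law of large numbers and the central limit theorem for $t/\tau$ now give
$$\frac c\tau\to\pm\frac{(\omega_c-\omega_f)/\sqrt{2\pi}}{(\omega_c+\omega_f)/2}=\pm\frac{\sqrt{2/\pi}}{1+2\sigma^2}$$
in probability. By Lemma 1, $c/\tau$ is bounded in $L^2$, so its mean converges as well. The same lemma then gives (18). ∎

### E. Proof of Theorem 3

We linearize the kernel matrix, following El Karoui [25]. Symbols without a tilde refer to the inputs, so $G_{il}=bg_ig_l+J_{il}$ with $g_i=1+\tau h_i$, $h_i=\pm1$ and $\tau=\sqrt{\epsilon/b}$. Since $F$ is odd, the signed output kernel is $F(G_{il})$. Its covariance is $O(\epsilon)$ because $F$ is Lipschitz. A tilde marks the quantities of Section III A 1 for this output kernel.

*Group means.* By sign symmetry, the mean of $F(G_{12})$ given $\psi_1$ and $h_2$ depends only on $(h_1,h_2)$. Call it $\bar F_{h_1h_2}$. Taylor expansion gives
$$\bar F_{+-}=F\big(b(1-\tau^2)\big),\qquad \bar F_{\pm\pm}=F\big(b(1\pm\tau)^2\big)+\epsilon\,rF''(b)\int w\,d\nu+o(\epsilon).$$
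The integral is the same for $\nu'$, since $k\ge2$. It follows that $\tilde b\to F(b)>0$ and $\tilde t_i=\tilde\tau h_i$, with
$$\tilde\tau=\frac{\bar F_{++}-\bar F_{--}}{4\tilde b}=\frac{bF'(b)}{F(b)}\,\tau\,(1+o(1)).$$

The conditional means of $\tilde\xi$ in the two groups are opposite vectors. Let $\chi_\epsilon\ge0$ be their squared norm. Then
$$\bar F_{h_ih_l}-\tilde b\,\tilde g_i\tilde g_l=\chi_\epsilon h_ih_l,\qquad \chi_\epsilon=\tfrac14\big(\bar F_{++}+\bar F_{--}-2\bar F_{+-}\big)-\tilde b\tilde\tau^2 .$$
By the expansions above, $D\chi_\epsilon$ converges to a finite $\chi\ge0$, which is the same for both tasks.

*Linearization.* Put $\sigma_F^2=\sigma^2+F(\kappa)-F(b)-rF'(b)$. By convexity, $\sigma_F^2\ge\sigma^2$. We claim that, in operator norm,
$$\tilde H=H_0+\chi_\epsilon hh^\top+o_P(1),\qquad H_0=\sigma_F^2+F'(b)J. \tag{E1}$$
Entries between different groups agree exactly, and diagonal entries agree up to $o(1)$. Within group $j$, the off-diagonal error is
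$$\big[F'(bg_j^2)-F'(b)\big]J_{il}+\tfrac12F''(bg_j^2)\big(J_{il}^2-\mathbb EJ_{il}^2\big)+O\big(|J_{il}|^3+\epsilon^{3/2}\big),$$
where expectations are taken within the group. Khintchine's inequality gives $\mathbb E|J_{il}|^d=O(\epsilon^{d/2})$ for each fixed $d$. The last term therefore has expected squared Frobenius norm $O(D^2\epsilon^3)\to0$.

For the other two terms, let $A$ have zero diagonal and symmetric entries $f(\psi_i,\psi_l)$, and let $T_f$ be the integral operator of $f$. Separating the closed walks of length four with distinct vertices from the others gives
$$\mathbb E\operatorname{tr}A^4\le D^4\operatorname{tr}T_f^4+2D^3\,\mathbb Ef^4 .$$

- For $f=J$, the eigenvalues of $T_f$ are $2\lambda_{jl}\le2\epsilon$, with bounded sum. Thus $\operatorname{tr}T_f^4=O(\epsilon^3)$ and $\|A\|=O_P(\epsilon^{-1/4})$. The prefactor of this term is $O(\sqrt\epsilon)$.
- For $f=J^2-\mathbb EJ^2$, the eigenvalues are $8\lambda_{jl}\lambda_{jl'}$ with $l<l'$. Thus $\operatorname{tr}T_f^4=O(\epsilon^6)$, $\mathbb Ef^4=O(\epsilon^4)$ and $\mathbb E\operatorname{tr}A^4=O(\epsilon)$.

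This proves (E1). Both $\tilde H$ and $H_0+\chi_\epsilon hh^\top$ are bounded below by $\sigma^2$, so their inverses also differ by $o_P(1)$.

*The intercept.* We apply (16) with $\sigma^2$ replaced by $\sigma_F^2/F'(b)$. The blocks of $H_0$ then satisfy $\mathbf 1^\top H_{0,\pm}^{-1}\mathbf 1/D\to1/(2S_\pm)$ for some constants $S_\pm>0$. By the positivity statement in Lemma 4, the group with profile $\nu'$ has the strictly smaller constant.

Let $\mathsf V=(\mathbf 1,h)/\sqrt D$. The Woodbury identity gives
$$\mathsf V^\top\tilde H^{-1}\mathsf V\to2\begin{pmatrix}S_++S_-&S_+-S_-\\S_+-S_-&S_++S_-+2\chi\end{pmatrix}^{-1},\qquad\text{so}\qquad\frac{\tilde c}{\tilde\tau}\to\frac{S_--S_+}{S_++S_-+2\chi}$$
in probability. This limit is positive for A. Passing to B exchanges $S_+$ and $S_-$ and so reverses its sign. Lemma 1, including its $L^2$ bound, completes the proof. ∎
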